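# When Interpolated Distillation Collapses: Matching Bounds for Every Kernel and Every Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporally Adaptive Interpolated Distillation (TAID) trains a student on a mixture of its own predictions and those of a teacher. In a kernel regression model, Shing et al. (2025) showed that $T$ steps of TAID avoid mode collapse when $T\lesssim r^2/(1+\kappa)$, where $r$ is the teacher's signal strength and $\kappa$ is the condition number of the kernel matrix. This condition is only sufficient, and it deteriorates for ill-conditioned kernels. We determine the collapse threshold of this model. For every kernel and teacher, the longest collapse-free run has length $\Theta(r\Lambda)$, with absolute constants, where $\Lambda\in[r,r^2]$ is an explicit measure of how widely the teacher is spread over the spectrum. We also find both extremes with sharp constants. The signal needed to protect every teacher is approximately $0.765\sqrt T$, whatever the kernel. The least signal that protects some instance is approximately $0.892\,T^{1/3}$. Finally, we identify the exact leading constant for each fixed instance as the fitting tolerance tends to zero.

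## 1 Introduction

**A student that learns from itself can vanish.** A regularized learner shrinks its targets. When its predictions become the next targets, the shrinkage accumulates. In the kernel model of Mobahi et al. (2020), the student becomes the zero function after finitely many rounds.

**Mixing in the teacher is a known remedy.** TAID (Shing et al., 2025) gives the teacher a weight that increases during training. For a linear increase over $T$ steps, its main theorem excludes collapse when the teacher's norm, in units of the fitting tolerance, is at least of order $\sqrt{(1+\kappa)T}$. To our knowledge, this remains the best guarantee for this recursion.

**The true threshold has remained unknown.** Two questions are left open.

(i) *Conditioning.* Kernel matrices often have very large condition numbers. Does this really require a stronger teacher?

(ii) *Necessity.* The guarantee has no converse. When does TAID collapse, and is $\sqrt T$ the right scale?

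**One spectral quantity answers both questions.** We divide the spectrum into octaves and measure the teacher's norm in each. These norms determine how long the student can survive with little help from the teacher. Collapse depends on whether the teacher's weight reaches $1/r$ within that time.

Our contributions are the following.

- We prove necessary and sufficient conditions for non-collapse that match up to an absolute constant on every instance (Corollary A.2). They follow from a theorem on arbitrary schedules (Theorem A.1).
- We compute the exact worst-case signal threshold for every $T$. It does not depend on the kernel. We also show that the best-case threshold has order $T^{1/3}$ and find its leading constant (Theorem A.3).
- We determine the exact asymptotic threshold for each fixed kernel and teacher in the near-interpolation limit (Theorem A.4).

## 2 Preliminaries

**Problem setting.** We use the model of Shing et al. (2025, Appendix B), which builds on Mobahi et al. (2020). Let $G\in\mathbb R^{N\times N}$ be a positive definite kernel matrix with eigenvalues $d_k$ and condition number $\kappa=d_{\max}/d_{\min}$. Given targets $y$ and a tolerance $\epsilon>0$, the learner's predictions on the training inputs solve

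$$
\min_{f\in\mathbb R^N} f^\top G^{-1}f\quad\text{subject to}\quad \|f-y\|^2\le N\epsilon. \tag{1}
$$

If $\|y\|^2\le N\epsilon$, the solution is zero. Otherwise it is $G(\lambda I+G)^{-1}y$, where $\lambda>0$ makes the constraint an equality.

**Interpolated distillation.** Let $y_0$ be the teacher's predictions, with *signal strength*

$$r:=\|y_0\|/\sqrt{N\epsilon}>1.$$

A *schedule* is a sequence of weights $w_t\in[0,1]$. Step $t$ solves (1) with target $(1-w_t)y_t+w_ty_0$ and returns $y_{t+1}$. The step *collapses* if $y_{t+1}=0$.

TAID with horizon $T$ uses $w_t=t/T$ for $t=0,\dots,T-1$. We call the horizon *safe* if none of these steps collapses. Self-distillation is the schedule $w_t\equiv0$.

## 3 Proposed quantity: spectral spread

**Definition 3.1 (Octaves).** For $j\ge0$, let $b_j:=2^jd_{\min}$. Octave $j$ consists of the indices $k$ with $b_j\le d_k<b_{j+1}$. Let $s_j$ be the norm of the projection of $y_0/\sqrt{N\epsilon}$ onto the corresponding eigenvectors.

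**Definition 3.2 (Spectral spread).** The spectral spread of the teacher is

$$\Lambda:=\sum_{j\ge0}\min\{s_j,\ s_j^2\}.$$

The intuition is as follows. Each fit removes a vector of unit normalized length, and it removes small eigenvalues first. An octave with $s_j\ge1$ takes about $s_j$ steps to erase. Weaker octaves are erased in groups of total squared norm about one, so each costs about $s_j^2$ steps.

Let $J\le\min\{N,1+\log_2\kappa\}$ be the number of nonempty octaves. Since $\sum_js_j^2=r^2$,

$$
r\ \le\ \Lambda\ \le\ r\min\{r,\sqrt J\}. \tag{2}
$$

The lower bound follows from subadditivity of the concave function $a\mapsto\min\{a,\sqrt a\}$. The upper bound follows from $\Lambda\le\sum_js_j^2$ and $\Lambda\le\sum_js_j\le r\sqrt J$. For every $G$ both bounds are attained: the first by a teacher in one octave, and the second by a teacher divided equally among all $J$ octaves.

## 4 Theoretical analysis

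**Theorem 4.1 (Collapse threshold, informal).** *For every kernel and teacher, TAID never collapses if $T\le r\Lambda/7$, and it collapses at some step if $T\ge8r\Lambda$. As the instance varies, the critical signal strength for horizon $T$ ranges from $(0.89\ldots+o(1))\,T^{1/3}$ to $(0.76\ldots)\sqrt T+O(1)$, and both ends are sharp.*

By (2), the longest safe horizon is always at least of order $r^2$, however large $\kappa$ is. For a given kernel, its maximum over teachers of strength $r$ has order $r^2\min\{r,\sqrt J\}$. A wide spectrum therefore leaves the worst case unchanged and can improve the best case to order $r^3$.

The proof rests on the observation that the fit (1) preserves the coordinatewise order of nonnegative vectors in the eigenbasis. This lets us compare TAID with two constant schedules, whose collapse times we bound octave by octave. Appendix A gives the formal statements and proofs. Appendix B compares them with the earlier theorem.

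## 5 Related works

**Collapse under constrained fitting.** Mobahi et al. (2020) introduced model (1) for self-distillation, together with the product formula for its spectral filter that we use below. They guaranteed $(r-1)/\kappa$ rounds without collapse. Shing et al. (2025) extended that analysis to TAID. The observation that a teacher weight above $1/r$ prevents collapse at the current step is theirs. Both works bound the multiplier $\lambda$ through the extreme eigenvalues. We use the equation that determines it.

**Distillation with a fixed ridge penalty.** Borup and Andersen (2021) mixed the original labels into repeated kernel ridge regression. For a fixed penalty $\lambda$ and weight $w$, they showed that the filter decreases to the ridge filter with penalty $\lambda/w$. Their supplement extends part of the analysis to a constrained formulation. We use their fixed point as a barrier in Theorem A.3(ii), where both parameters vary over time. Pareek et al. (2024) studied the risk of repeated self-distillation, whereas our subject is its collapse time.

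**Path length on quadratics.** Gupta et al. (2021) proved that the worst-case path length of gradient flow on quadratics is $\Theta(\min\{\sqrt N,\sqrt{\log\kappa}\})$ times the initial distance. The factor $\sqrt J$ in (2) reflects the same phenomenon, and our use of geometric spectra follows their lower-bound construction. Our recursion also has steps of unit residual and a teacher that restores erased components. These features produce the cap $\Lambda\le r^2$ and the exponent $1/3$.

**Recursive training on generated data.** Turgeman and Tirer (2026) gave a sharp consistency criterion for iterative Gaussian estimation with a varying fraction of real data. There the error comes from sampling, while here it comes from deterministic shrinkage.

## 6 Application to spectra, schedules, and rare classes

**Concrete spectra.** Let $z_k$ be the teacher's coordinates in the eigenbasis, and let $N\ge2$. Summing over octaves gives the following orders.

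| Eigenvalues $d_k$ | Teacher energy $z_k^2$ | Horizon certified by Shing et al. | Longest safe horizon |
|---|---|---|---|
| $1/k$ | constant | $r^2/N$ | $r^2$ |
| $1/k$ | $\propto1/k$ | $r^2/N$ | $r^2\min\{r,\sqrt{\log N}\}$ |
| $2^{-k}$ | constant | $r^2/2^N$ | $r^2\min\{r,\sqrt N\}$ |

**Adaptive schedules.** With final weight one, the adaptive update of Shing et al. keeps $w_t\ge t/T$. Our comparison principle applies to the realized weights, however they were chosen. Every safe horizon is therefore also safe under that update.

**Rare classes.** In the one-hot extension of Shing et al., a class of frequency $\pi$ has $r^2=\pi/\epsilon$. For large $T$, Theorem A.3 shows that the class never collapses if $\pi\ge0.59\,T\epsilon$. It collapses at some step, for every kernel, if $\pi\le0.79\,T^{2/3}\epsilon$.

## 7 Conclusion

We characterized collapse in the regression model of TAID through the teacher's spectral spread. The characterization holds up to an absolute constant on every instance. Its constants are sharp at both extremes and in the near-interpolation limit. We have not optimized the finite-instance constants $1/7$ and $8$. Like the theorem they improve, our results concern the least-squares model, and the threshold for logit interpolation under KL fitting is a separate question.

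## A Theoretical analysis of the collapse threshold

### A.1 Analysis model

Work in an eigenbasis of $G$, write $D=\operatorname{diag}(d_k)$, and divide all vectors by $\sqrt{N\epsilon}$. Choose the signs of the eigenvectors so that the normalized teacher $z$ is nonnegative. Vector inequalities are coordinatewise, and $\|\cdot\|_{[j]}$ is the Euclidean norm restricted to octave $j$. Thus $\|z\|=r$ and $\|z\|_{[j]}=s_j$.

For $u\ge0$ with $\|u\|>1$, the function

$$\psi_u(\lambda):=\sum_k\Big(\frac{\lambda u_k}{\lambda+d_k}\Big)^2$$

increases continuously and strictly from $0$ to $\|u\|^2$. Let $\lambda(u)$ be the solution of $\psi_u(\lambda)=1$, and set $P(u):=D(\lambda(u)I+D)^{-1}u$. For $\|u\|\le1$, set $\lambda(u):=\infty$ and $P(u):=0$. The recursion becomes

$$x_0=z,\qquad u_t=(1-w_t)x_t+w_tz,\qquad x_{t+1}=P(u_t).$$

Step $t$ collapses exactly when $\|u_t\|\le1$. By induction, $0\le x_t\le u_t\le z$.

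Write $\lambda_t:=\lambda(u_t)$ and

$$e_t:=z-x_t,\qquad \Delta_t:=x_t-x_{t+1},\qquad g_t:=u_t-x_{t+1}=\Delta_t+w_te_t.$$

We always have $\|e_t\|\le r$ and $\|g_t\|\le1$. At a non-collapsing step,

$$
\|g_t\|=1,\qquad g_t=\lambda_tD^{-1}x_{t+1}. \tag{3}
$$

**Comparison principle.** If $0\le u\le u'$, then $\psi_u\le\psi_{u'}$. Hence

$$
\lambda(u)\ge\lambda(u')\quad\text{and}\quad P(u)\le P(u'). \tag{4}
$$

Consider two runs with $0\le z\le z'$ and $w_s\le w'_s$ for all $s\le t$. If $x_s\le x'_s$, then

$$u_s\le(1-w_s)x'_s+w_sz'\le u'_s,$$

because $x'_s\le z'$. Induction with (4) gives $u_t\le u'_t$ and $x_{t+1}\le x'_{t+1}$. In particular, *a collapsing step still collapses when the weights or the teacher's coordinates are decreased.*

### A.2 Formal theoretical statement

**Theorem A.1 (Arbitrary schedules).** *For every $G$, every teacher with $r>1$, and every schedule, the following hold.*

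*(i) If step $t$ collapses, then $w_t\le1/r$, $\ t\ge r-1$, and $t>\Lambda/7$.*

*(ii) Let $0<\eta\le1/2$. If $w_t\le(1-\eta)/r$ for all $t\le\Lambda/\eta^2$, then some step $t\le\Lambda/\eta^2$ collapses.*

Specializing to the linear schedule gives the first part of Theorem 4.1.

**Corollary A.2 (Critical horizon).** *There is an integer $T^\star\ge1$ such that horizon $T$ is safe if and only if $T\le T^\star$. It satisfies*

$$\lfloor r\Lambda/7\rfloor\le T^\star<8r\Lambda.$$

*For $T>T^\star$, the collapsing steps form an interval $\{t_c,\dots,\lfloor T/r\rfloor\}$ with $\Lambda/7<t_c\le8\Lambda$.*

To state the sharp constants, define for $p\in\{1,2\}$

$$
\phi_p(\sigma):=\int_0^\sigma\exp\Big(\frac{v^{p+1}-\sigma^{p+1}}{p+1}\Big)\,dv,\qquad c_p:=\max_{\sigma\ge0}\phi_p(\sigma).
$$

Numerically, $c_1\approx0.7652$, $c_2\approx0.7956$, and $\sqrt{c_2}\approx0.892$. Also define

$$A_0:=0,\qquad A_{t+1}:=(1-t/T)A_t+1,\qquad \rho_T:=\max_{t\le T}A_t.$$

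**Theorem A.3 (Sharp extremes).**

*(i) Fix any $G$ and any $r>1$. Horizon $T$ is safe for all teachers of strength $r$ if and only if $r>\rho_T$. Moreover, $\rho_T=c_1\sqrt T+O(1)$.*

*(ii) Let $\underline\rho_T$ be the infimum of $r$ over all dimensions, kernels, and teachers for which horizon $T$ is safe. Then $\underline\rho_T=(\sqrt{c_2}+o(1))\,T^{1/3}$.*

For the near-interpolation limit, fix $D$ and a unit vector $v\ge0$, and let $z=rv$. Say that $\theta>0$ *survives* if the solution of

$$
\xi'(\sigma)=\frac\sigma\theta\,\big(v-\xi(\sigma)\big)-\frac{D^{-1}\xi(\sigma)}{\|D^{-1}\xi(\sigma)\|},\qquad \xi(0)=v, \tag{5}
$$

exists in $\mathbb R^N\setminus\{0\}$ on all of $[0,\theta]$.

**Theorem A.4 (Exact limit for each instance).** *For fixed $D$ and $v$,*

$$\lim_{r\to\infty}T^\star/r^2=\sup\{\theta>0:\theta\text{ survives}\}.$$

### A.3 Proof

**Proof of Theorem A.1(i).** Since $u_t\ge w_tz$, collapse requires $w_tr\le1$. By comparison, it suffices to prove the two bounds on $t$ for the schedule $w_t\equiv0$.

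For this schedule, $x_t=x_{t+1}+g_t$ with both summands nonnegative. Each non-collapsing step therefore reduces $\|x_t\|^2$ by at least one. Let $\tau<\infty$ be the first index with $x_\tau=0$. The first collapsing step is $\tau-1$, and $\tau\ge2$ because $r>1$. From $z=\sum_{t<\tau}\Delta_t$ and $\|\Delta_t\|\le1$ we get $r\le\tau$. It remains to show that $\Lambda<7(\tau-1)$.

We have $(x_t)_k=a_t(d_k)z_k$, where

$$a_t(d):=\prod_{s<t}(1+\lambda_s/d)^{-1}\quad(t<\tau),\qquad a_\tau:=0.$$

The filter $a_t(d)$ is nonincreasing in $t$ and nondecreasing in $d$. At time $t$, call octave $j$

- *intact* if $a_t(b_j)\ge4/5$;
- *erased* if $a_t(b_{j+1})\le1/5$;
- *in transit* otherwise.

No octave is both intact and erased. All are intact at time $0$ and erased at time $\tau$.

We first show that at most five octaves are in transit at once. For $0<t<\tau$, the function $O_t(d):=1/a_t(d)-1$ is a polynomial in $1/d$ with nonnegative coefficients and no constant term. Thus $O_t(d/2)\ge2O_t(d)$. If $i<j$ are both in transit, then

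$$4>O_t(b_{i+1})\ge2^{j-i-1}O_t(b_j)>2^{j-i-1}/4,$$

so $j-i\le4$.

Let $t_j^-$ be the last time at which octave $j$ is intact, and $t_j^+$ the first time at which it is erased. On this octave, $x_{t_j^-}-x_{t_j^+}\ge\frac35z$. Therefore

$$
s_j\le\frac53\sum_{t_j^-\le t<t_j^+}\|\Delta_t\|_{[j]}. \tag{6}
$$

Call $j$ *fast* if $t_j^+=t_j^-+1$, and *slow* otherwise. If $j$ is slow and $t_j^-\le t<t_j^+$, then $j$ is in transit at time $t$ or $t+1$. Hence each $t$ appears in (6) for at most ten slow octaves.

Let $S_t$ be the norm of $\Delta_t$ on the union of the slow octaves. Its squared norm on the fast octaves is at most $1-S_t^2$. Squaring (6) for fast octaves and applying Cauchy–Schwarz for slow ones, we obtain

$$
\Lambda\le\sum_{\text{fast}}s_j^2+\sum_{\text{slow}}s_j
\le\sum_{t<\tau}\Big[\frac{25}9(1-S_t^2)+\frac{5\sqrt{10}}3S_t\Big]
\le\Big(\frac{25}9+\frac52\Big)\tau=\frac{95}{18}\tau.
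$$

For $\tau\ge5$, this is less than $7(\tau-1)$. For $\tau\in\{2,3,4\}$, we have $\Lambda\le r^2\le\tau^2<7(\tau-1)$. ∎

**Proof of Theorem A.1(ii).** Consider the constant schedule $w=(1-\eta)/r$, and suppose that steps $0,\dots,n-1$ do not collapse. We show that $n\le\Lambda/\eta^2$. This schedule then has a collapsing step at most $\Lambda/\eta^2$, and comparison gives the claim.

Since $x_1\le x_0$, induction with (4) shows that $x_t$ and $u_t$ are nonincreasing. Thus $\Delta_t\ge0$, and $\lambda_t$ is nondecreasing. Nonnegativity gives

$$
\sum_{t<n}\|\Delta_t\|_{[j]}^2\le\Big\|\sum_{t<n}\Delta_t\Big\|_{[j]}^2\le s_j^2. \tag{7}
$$

Next we bound the distance traveled within an octave. For $d>0$ and $t<n$, define

$$
a_0(d):=1,\qquad (1+\lambda_t/d)\,a_{t+1}(d)=(1-w)a_t(d)+w. \tag{8}
$$

Then $(x_t)_k=a_t(d_k)z_k$, and each $a_t$ is nondecreasing in $d$ with values in $[0,1]$.

Put $\mu_t(d):=d\,(a_t(d)-a_{t+1}(d))$. We have $\mu_0(d)=\lambda_0d/(\lambda_0+d)$. Subtracting consecutive instances of (8) gives

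$$\mu_t(d)=\frac d{d+\lambda_t}\Big[(1-w)\mu_{t-1}(d)+(\lambda_t-\lambda_{t-1})a_t(d)\Big].$$

By induction, $\mu_t$ is nonnegative and nondecreasing in $d$. For $b_j\le d<b_{j+1}$, it follows that

$$a_t(d)-a_{t+1}(d)\le\frac{\mu_t(b_{j+1})}{b_j}=2\big(a_t(b_{j+1})-a_{t+1}(b_{j+1})\big).$$

The right side does not depend on $d$ and telescopes in $t$. Hence

$$
\sum_{t<n}\|\Delta_t\|_{[j]}\le2s_j. \tag{9}
$$

By (3), $\|\Delta_t\|\ge1-w\|e_t\|\ge\eta$ for $t<n$. Let $L_t$ and $H_t$ be the norms of $\Delta_t$ on the octaves with $s_j\le1$ and $s_j>1$, respectively. Then

$$L_t^2/\eta^2+H_t/\eta\ge1.$$

Indeed, this is immediate if $H_t\ge\eta$, and otherwise $H_t/\eta\ge H_t^2/\eta^2$. Summing over $t$ and using (7), (9), and $\eta\le1/2$,

$$n\le\frac1{\eta^2}\sum_{s_j\le1}s_j^2+\frac2\eta\sum_{s_j>1}s_j\le\frac\Lambda{\eta^2}.\qquad∎$$

**Proof of Corollary A.2.** Horizon $1$ is safe. Increasing $T$ decreases the weights, so every horizon longer than an unsafe one is unsafe.

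By Theorem A.1(i), a collapsing step satisfies $\Lambda/7<t\le T/r$. No such step exists when $T\le r\Lambda/7$. If $T\ge8r\Lambda$, then $4\Lambda<T$ and $w_t\le1/(2r)$ for $t\le4\Lambda$. Theorem A.1(ii) with $\eta=1/2$ gives a collapsing step $t\le4\Lambda$. This proves the claims about $T^\star$.

For an unsafe horizon, the first collapsing step $t_c$ is thus at most $4\Lambda$ when $T\ge8r\Lambda$, and at most $T/r<8\Lambda$ otherwise. After a collapse at step $t$, the next target is $w_{t+1}z$. It collapses exactly when $t+1\le T/r$, which gives the interval. ∎

Theorem A.3 needs one scalar estimate.

**Lemma A.5.** *For $p\in\{1,2\}$, the function $\phi_p$ has a unique maximizer $\sigma_p$, and $c_p=\sigma_p^{-p}$. Let $h=T^{-p/(p+1)}$ and $0\le m\le1/h$, and define*

$$C_0=0,\qquad C_{t+1}=\Big(1-\Big(\frac{t+m}T\Big)^p\Big)C_t+1.$$

*As $T\to\infty$, we have $hC_t=\phi_p(th)+O(h+mh)$ uniformly for $th\le\sigma_p+1$. If $m=0$, then $h\max_{t\le T}C_t=c_p+O(h)$.*

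**Proof.** We have $\phi_p'=1-\sigma^p\phi_p$ and $\phi_p(0)=0$. A critical point exists, since otherwise $\phi_p$ would increase forever and $1-\sigma^p\phi_p$ would become negative. At every critical point, $\phi_p''=-p\sigma^{p-1}\phi_p<0$. The critical point is therefore unique and is the global maximizer, and $\sigma_p^pc_p=1$.

The sequence $Y_t=hC_t$ satisfies

$$Y_{t+1}=\big(1-h(th+mh)^p\big)Y_t+h.$$

On the stated range, $\phi_p(th)$ satisfies the same recursion with error $O(h(h+mh))$ per step. The multiplier lies in $[0,1]$ for large $T$, so summing the errors over $O(1/h)$ steps gives the first estimate.

If $m=0$ and $\sigma_p/h\le t<T$, then $Y_{t+1}$ is a convex combination of $Y_t$ and $(th)^{-p}\le c_p$. This gives the second estimate. ∎

**Proof of Theorem A.3(i).** Since $e_{t+1}=(1-w_t)e_t+g_t$ and $\|g_t\|\le1$, induction gives $\|e_t\|\le A_t$. If $r>\rho_T$, then for every $t<T$,

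$$\|u_t\|\ge r-(1-w_t)A_t=r+1-A_{t+1}>1.$$

Conversely, let $r\le\rho_T$ and take $z=rv$ with $v$ a coordinate vector. Let $t<T$ be the first index with $A_{t+1}\ge r$. Each non-collapsing fit subtracts exactly $v$. By induction, $x_s=(r-A_s)v$ and $u_s=(r+1-A_{s+1})v\ge0$ for $s\le t$. Hence step $t$ collapses.

The expansion of $\rho_T$ is Lemma A.5 with $p=1$ and $m=0$. ∎

**Proof of Theorem A.3(ii).** *Lower bound.* Fix $0<c<c_2$. We show that every instance with $1<r^2\le cT^{2/3}$ collapses once $T$ is large, depending only on $c$.

Since $c_2=\sigma_2^{-2}$, we can choose $\eta>0$ with $\sigma_2\sqrt c<1-\eta$. Put

$$h=T^{-2/3},\qquad n=\lfloor\sigma_2/h\rfloor,\qquad m=\lceil T^{3/5}\rceil.$$

By comparison, it suffices to prove collapse before step $n$ under the larger weights $w_t=(t+m)/T$. Note that $mh\to0$. For large $T$,

$$
n+m<T,\qquad \eta m^2\ge T,\qquad w_tr\le1-\eta\quad(t\le n). \tag{10}
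$$

Suppose that steps $0,\dots,n-1$ do not collapse. We first prove that $\Delta_t\ge0$ at all these steps. Let $q(\nu):=D(\nu I+D)^{-1}z$, which is nonincreasing in $\nu$. From $z-q(\nu)=\nu D^{-1}q(\nu)$, we get for all $x$ and $w\in(0,1]$

$$
D(w\nu I+D)^{-1}\big((1-w)x+wz\big)-q(\nu)=(1-w)D(w\nu I+D)^{-1}\big(x-q(\nu)\big). \tag{11}
$$

Set $\nu_t:=\lambda_t/w_t$. We claim that $x_t\ge q(\nu_t)$ for $t<n$. This holds at $t=0$. If it holds at $t$, then (11) gives

$$
q(\nu_t)\le x_{t+1}\le x_t. \tag{12}
$$

If $t+1<n$, try the multiplier $\lambda':=w_{t+1}\nu_t$ at the next step, and put $x':=D(\lambda'I+D)^{-1}u_{t+1}$. By (11) and (12),

$$0\le x'\le(1-w_{t+1})x_{t+1}+w_{t+1}q(\nu_t).$$

The residual is $u_{t+1}-x'=\lambda'D^{-1}x'$. We have $\|\nu_tD^{-1}x_{t+1}\|=1/w_t$ by (3), and $\|\nu_tD^{-1}q(\nu_t)\|\le r$. With (10), this gives

$$
\|u_{t+1}-x'\|\le w_{t+1}\Big[\frac{1-w_{t+1}}{w_t}+w_{t+1}r\Big]
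\le\frac{w_{t+1}}{w_t}(1-\eta w_{t+1})\le1.
$$

The last inequality uses $\eta w_{t+1}^2\ge\eta m^2/T^2\ge1/T=w_{t+1}-w_t$.

The residual norm increases with the multiplier, so $\lambda_{t+1}\ge\lambda'$, that is, $\nu_{t+1}\ge\nu_t$. Hence $q(\nu_{t+1})\le q(\nu_t)\le x_{t+1}$. This proves the claim, and (12) gives $\Delta_t\ge0$ for all $t<n$.

Now $e_{t+1}=e_t+\Delta_t$ and $\|\Delta_t+w_te_t\|=1$. Expanding both norms,

$$
\|e_{t+1}\|^2=1+(1-w_t^2)\|e_t\|^2+2(1-w_t)\langle\Delta_t,e_t\rangle\ge1+(1-w_t^2)\|e_t\|^2.
$$

Lemma A.5 with $p=2$ yields $r^2\ge\|e_n\|^2\ge C_n=(c_2-o(1))T^{2/3}$. This contradicts $r^2\le cT^{2/3}$.

*Upper bound.* Fix $T$, and take $C_t$ from Lemma A.5 with $p=2$ and $m=0$. It suffices to construct a safe instance for each $r$ with $r^2>\max_{t\le T}C_t$. Take

$$d_k=2^k,\qquad z_k=r/\sqrt N\qquad(k=1,\dots,N).$$

In the rest of this proof, $o(1)$ refers to $N\to\infty$ with $T$ and $r$ fixed, and vector errors are measured in norm.

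For $\beta\in[0,r^2]$, let $\chi(\beta)$ be $z$ with the coordinates $k\le N\beta/r^2$ set to zero. We have $x_0=\chi(C_0)$. Suppose that $t\le T/r$ and $x_t=\chi(C_t)+o(1)$. Uniformly in $\beta$, the squared norm of $u_t$ on the coordinates $k\le N\beta/r^2$ is then $E(\beta)+o(1)$, where

$$E(\beta):=w_t^2\min\{\beta,C_t\}+\max\{\beta-C_t,0\}.$$

Since $w_t\le1/r$ and $C_t<r^2$, we have $w_t^2C_t<1$. The continuous nondecreasing function $E$ thus equals $1$ only at $\beta=C_{t+1}\in(C_t,r^2)$. In particular $E(r^2)>1$, so step $t$ does not collapse for large $N$.

On this spectrum, every ridge filter is close to a hard cutoff. For all $\lambda>0$,

$$
\sum_k\Big(\frac{d_k}{d_k+\lambda}-\mathbf 1\{d_k>\lambda\}\Big)^2
\le\sum_k\min\Big\{\frac{d_k}\lambda,\frac\lambda{d_k}\Big\}^2\le\frac83.
$$

Each coordinate of $u_t$ is at most $r/\sqrt N$. Up to $o(1)$, therefore, $g_t$ is the restriction of $u_t$ to $\{k:d_k\le\lambda_t\}$, and $x_{t+1}$ is its restriction to the other coordinates.

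Put $\beta_N:=(r^2/N)\,\#\{k:d_k\le\lambda_t\}$. The identity $\|g_t\|=1$ gives $E(\beta_N)\to1$, so $\beta_N\to C_{t+1}$. Because $C_{t+1}>C_t$, we conclude that $x_{t+1}=\chi(C_{t+1})+o(1)$.

By induction over these finitely many steps, no step $t\le T/r$ collapses when $N$ is large. Later steps cannot collapse by Theorem A.1(i). ∎

**Proof of Theorem A.4.** Let $\theta_-$ and $\theta_+$ be the lower and upper limits of $T^\star/r^2$. By Corollary A.2 and (2), both lie in $[1/7,\,8\sqrt J]$. We show that every surviving $\theta$ satisfies $\theta\le\theta_-$, and every other $\theta>0$ satisfies $\theta\ge\theta_+$. Together these imply the theorem.

*Approximation.* Fix $\theta$, take $T=\lfloor\theta r^2\rfloor$, and put $\xi_t=x_t/r$. Denote the right side of (5) by $F(\sigma,\xi)$. Suppose that the solution exists on $[0,\sigma_0]$ with $\sigma_0\le\theta$, and choose $\delta_0>0$ such that its norm is at least $2\delta_0$ there.

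For $t\le\sigma_0r$, we have

$$w_tr=\frac{t/r}{\theta}+O(r^{-2}),\qquad \|\xi_{t+1}-\xi_t\|\le\frac{1+w_tr}r=O(1/r).$$

While $\|\xi_t\|\ge\delta_0$, step $t$ does not collapse for large $r$, and (3) gives $g_t=D^{-1}\xi_{t+1}/\|D^{-1}\xi_{t+1}\|$. Hence

$$\xi_{t+1}=\xi_t+\tfrac1rF(t/r,\xi_t)+O(r^{-2}).$$

The field $F$ is Lipschitz on compact sets that avoid $\xi=0$. The discrete Gronwall inequality gives $\|\xi_t-\xi(t/r)\|=O(1/r)$, which in turn keeps $\|\xi_t\|\ge\delta_0$. Both conclusions therefore hold for all $t\le\sigma_0r$.

*Surviving $\theta$.* Take $\sigma_0=\theta$. For large $r$, no step $t\le\theta r$ collapses. Since $T/r\le\theta r$, horizon $T$ is safe. Thus $\theta\le\theta_-$.

*Non-surviving $\theta$.* The field $F$ grows at most linearly, so the solution can cease to exist only by coming arbitrarily close to zero. For any $\delta>0$ and all large $r$, the approximation then gives a time $t_0\le\theta r$ with $\|x_{t_0}\|\le\delta r$.

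Fix $\theta'>\theta$. By comparison, the same bound on $x_{t_0}$ holds for horizon $T'=\lceil\theta'r^2\rceil$. In that run,

$$w_tr\le1-\eta\quad\text{for }t\le\frac{\theta+\theta'}2r,\qquad\text{where }\eta:=\frac{\theta'-\theta}{2\theta'}.$$

Let $\|x\|_*:=\|D^{-1/2}x\|$. At a non-collapsing step in this range, convexity of $\|\cdot\|_*$ and (3) give

$$
\|x_t\|_*-\|x_{t+1}\|_*
\ge\frac{\|D^{-1}x_{t+1}\|}{\|x_{t+1}\|_*}\,\langle g_t,\Delta_t\rangle
\ge\frac\eta{\sqrt{d_{\max}}},
$$

because $\langle g_t,\Delta_t\rangle=1-w_t\langle g_t,e_t\rangle\ge\eta$.

Since $\|x_{t_0}\|_*\le\delta r/\sqrt{d_{\min}}$, at most $\sqrt\kappa\,\delta r/\eta$ such steps can occur consecutively from $t_0$. Choose $\delta$ with $\sqrt\kappa\,\delta/\eta<(\theta'-\theta)/2$. Then horizon $T'$ is unsafe for large $r$, so $\theta_+\le\theta'$. Letting $\theta'\downarrow\theta$ finishes the proof. ∎

## B Detailed comparison with the earlier guarantee

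Theorem B.1 of Shing et al. (2025) excludes collapse at step $t$ if, for some $\gamma\in[0,1]$,

$$t<\min\Big\{\frac{r-\gamma}{\gamma+\kappa}+o(1),\ \frac{\gamma T}r\Big\}\qquad\text{or}\qquad t>\frac Tr,$$

where $o(1)$ refers to $r\to\infty$. Their Corollary B.1.1 joins the two ranges at $\gamma=1$ and certifies horizons up to about $r^2/(1+\kappa)$.

**Early steps.** Theorem A.1(i) replaces the first range by all $t$ with $t<r-1$ or $t\le\Lambda/7$, with no asymptotic term. For every fixed $\gamma$ and large $r$, this contains the earlier range. Corollary A.2 shows that it has the right order on every collapsing instance, and that the endpoint $T/r$ is then exact.

**Whole runs.** Theorem A.3(i) certifies horizons up to $(c_1^{-2}-o(1))r^2\approx1.708\,r^2$ on every instance. This is longer by a factor of about $1.7(1+\kappa)$, and no condition depending only on $G$ and $r$ can do better. The sufficiency proof uses only $\|g_t\|\le1$, so it applies to any learner that meets the tolerance. Corollary A.2 gains a further factor of order $\Lambda/r$ and proves that no larger order is possible.

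**Where the condition number entered.** The earlier analysis writes the multiplier as $\lambda_t=\alpha_t/(\|u_t\|-1)$ for some $\alpha_t\in[d_{\min},d_{\max}]$. It then combines the largest possible $\alpha_t$ with the smallest eigenvalue. In problem (1), however, $\alpha_t$ is fixed by the requirement that the residual have unit norm. Retaining that requirement gives (3) and (4), on which our proofs rest.
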